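# Barriers between the local optima of k-parameters clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gallegos and Ritter proved consistency of the global optimum in k-parameters clustering, but algorithms return local optima. We bound the barriers between solutions of the normal classification model with a free number of clusters. Let the parent distribution have a density, finite second moments and finite entropy, and let the population criterion of some solution exceed the entropy by at most $\varepsilon\le1/16$. This *misfit* is small, for instance, for normal mixtures with little overlap. Then any two solutions are joined by a path on which the criterion exceeds its larger end value by at most $C(\log\log(1/\varepsilon)/\log(1/\varepsilon))^{1/2}$. The constant $C$ is absolute, so dimension and number of clusters play no role. The estimate persists when all solutions obey a lower bound on the scale matrices. It is then optimal up to the iterated logarithm and carries over to large samples. The HDBT constraints behave differently: for every HDBT constant there are univariate normal mixtures of arbitrarily small misfit with a barrier higher than $0.17$.

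**Keywords:** Cluster analysis, Classification models, Local optima, Scale constraints, Localization lemma

## 1 Introduction

Clustering criteria are minimized by local search, which often ends far from the best solution. Let $x_1,\dots,x_n\in\mathbb R^d$ be partitioned by a labeling $\boldsymbol\ell$ into clusters of sizes $n_j(\boldsymbol\ell)$ with scatter matrices $S_j(\boldsymbol\ell)$. Building on Scott and Symons [17], Symons [18] derived from the heteroscedastic normal model the *MAP Determinant criterion*

$$n\mathrm H\big(\tfrac{n_1(\boldsymbol\ell)}n,\dots,\tfrac{n_g(\boldsymbol\ell)}n\big)+\tfrac12\sum_{j=1}^g n_j(\boldsymbol\ell)\log\det S_j(\boldsymbol\ell),\tag{1}$$

where $\mathrm H$ is the entropy. It is reduced by relocating single points or by the *k-parameters* algorithm, also called classification EM, see Celeux and Govaert [2]. Tabor and Spurek [19] observed that the entropy term removes unneeded clusters, so that their number may be left free. Since the determinants can vanish, the scale matrices $V_j$ are restricted. One either bounds them below or imposes the *HDBT constraints* with a constant $0<c\le1$,

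$$V_j\succeq cV_l\quad\text{for all }j,l,\tag{2}$$

see Hathaway [10] and Gallegos and Ritter [6].

The criterion has a parametric form. A *component* is a weighted normal density $u_j=\pi_jN_{m_j,V_j}$. A *solution* $A$ is a finite tuple of components with $\sum\pi_j=1$. The *population criterion* of a parent distribution $\mu$ is

$$\Phi(A)=-\int\log\max_ju_j\,\mathrm d\mu,\tag{3}$$

and the *sampling criterion* $\Phi_n$ is the same expression with the empirical distribution. Extending Pollard's [14] theorem on k-means, Gallegos and Ritter [6] gave conditions under which the constrained global minimizers of $\Phi_n$ converge to those of $\Phi$. This leaves open how firmly a search can be trapped elsewhere. A natural measure is the *barrier*, the amount by which the criterion must rise on the way to a better solution. It is the quantity that determines the admissible cooling rates in simulated annealing, see Hajek [9].

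Local optima have mostly been studied for k-means and for the mixture likelihood. Jin et al. [12] found bad local maxima for well separated mixtures. Qian, Zhang and Chen [16] and Chen et al. [3] described the structure of local optima for spherical components of equal weights. Zhou et al. [21] proved that gradient EM with additional components converges globally for unit covariances and a separation that grows with the number of components. The preprint [8] excludes spurious local maxima for univariate location mixtures with free weights and sufficiently many components. Barriers in neural networks were studied by Freeman and Bruna [5] and Venturi, Bandeira and Bruna [20], who exploit a loss that is convex in the fitted function. Convexity also removes the barriers of the mixture likelihood when components may be added, since one can pass linearly from one mixture to another. The criterion (3) has no such property. Mixing a solution in equal parts with a copy of itself raises it by $\log2$.

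In the present paper, we bound all barriers of (3) in terms of a single number. If $\mu$ has differential entropy $h(\mu)$, then $\Phi(B)\ge h(\mu)$ for every solution $B$. We call $\Phi(B)-h(\mu)$ the *misfit* of $B$. If $\mu$ is a normal mixture and $B$ is its parameter, the misfit is $-\mathrm E\log\max_l\tau_l(X)$ with the posterior probabilities $\tau_l$, a measure of overlap. Theorem 1 shows that a solution of misfit at most $\varepsilon\le1/16$ can be reached from *every* solution with a rise of at most

$$\delta(\varepsilon)=C\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}},\tag{4}$$

provided that components may be added. Here $C$ is an absolute constant. The parent need not be a mixture, the covariances are arbitrary, and the initial solution may split and join classes in any way. Without scale constraints, the rise can also be kept below $Cd\,\varepsilon^{1/(Cd)}$.

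We then compare the two kinds of constraints. Under an affine equivariant lower bound on the scales, the estimate (4) carries over to large samples and relocations of single points, Theorem 2. Under HDBT constraints it fails for every $c>0$, already on the line, Theorem 3.

## 2 Barriers of the population criterion

Throughout this section, $\mu$ has finite second moments and a density $f$ such that $f\log f$ is integrable. It is convenient to drop the normalization of the weights. A *system* $U$ is a finite tuple of components with total weight $w(U)=\sum\pi_j>0$. We put

$$q_U=\max_ju_j,\qquad \Phi(U)=\log w(U)-\int\log q_U\,\mathrm d\mu .$$

This is the criterion of the solution obtained by normalizing $U$. A *path* is a family of systems with a fixed, finite number of components whose parameters $(\pi_j,m_j,V_j)$ depend continuously on $s\in[0,1]$. Weights may vanish. Components of weight zero are disregarded, also in constraints, and so is the order of the components.

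The simplest path from a solution $A$ to a solution $B$ is the *mixing path* $U_s=(1-s)A\cup sB$. It satisfies $(1-s)e^{\Phi(U_s)}\le e^{\Phi(A)}$ and $se^{\Phi(U_s)}\le e^{\Phi(B)}$, hence

$$\Phi(U_s)\le\log\big(e^{\Phi(A)}+e^{\Phi(B)}\big).\tag{5}$$

The same holds for $\Phi_n$.

We will use three known results.

(F1) *Localization lemma*, Lovász and Simonovits [13]. Let $g_1,g_2$ be lower semicontinuous, integrable functions on $\mathbb R^d$ with strictly positive integrals. Then there are $x,y\in\mathbb R^d$ and an affine function $a:[0,1]\to[0,\infty[$ such that $\int_0^1a(s)^{d-1}g_i((1-s)x+sy)\,\mathrm ds>0$ for $i=1,2$.

In the next two, $N$ is a normal distribution, $P\ne0$ is a polynomial of degree at most two, $\|P\|$ is its norm in $L^2(N)$, $t>0$, and $C_0$ is an absolute constant.

(F2) $N(|P|\le t)\le C_0(t/\|P\|)^{1/2}$, see Carbery and Wright [1], Theorem 8.

(F3) $N(|P|\ge t)\le C_0\exp\big(-t/(C_0\|P\|)\big)$, see Janson [11], Theorem 6.7.

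The main difficulty is that a fitted component may serve many classes at once. The first lemma will limit this effect independently of their number and of the dimension.

**Lemma 1** *Let $N$ be a normal distribution on $\mathbb R^d$, let $P_1,\dots,P_k$ be polynomials of degree at most two, and let $T\ge8$. The sets*
$$E_l=\{|P_l|<1\text{ and }P_{l'}<-T\text{ for all }l'\ne l\}$$
*satisfy $\sum_lN(E_l)-\max_lN(E_l)\le23/\sqrt T$.*

**Proof** The sets $E_l$ are open and disjoint. Put $t=\sqrt{T/8}-\frac12\ge\frac12\sqrt{T/8}$.

(α) We first replace $\mathbb R^d$ with $[0,1]$ and $N$ with a log-concave probability density $\varrho$, and show that

$$\sum_{l\ne l_0}\varrho(E_l)\le2/t\quad\text{for some }l_0.\tag{6}$$

Discard the empty sets $E_l$. The set $\{|P_l|<1\}$ consists of at most two intervals. Choose one that meets $E_l$ and carries at least half of $\varrho(E_l)$, and let $I_l$ be the convex hull of its intersection with $E_l$. Then $\varrho(E_l)\le2\varrho(I_l)$ and $|P_l|<1$ on $I_l$. In particular, $I_l$ contains no point of $E_{l'}$ for $l'\ne l$. If two such hulls met, one would contain a generating point of the other. So they are disjoint.

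Let $x_l$ be the center of $I_l$. The extremal property of the Chebyshev polynomial gives $|P_l(x)|\le8(x-x_l)^2/|I_l|^2$ outside $I_l$. Since $|P_l|>T$ on $E_{l'}$, each interval $I_{l'}$, $l'\neq l$, has distance at least $t|I_l|$ from $I_l$.

Let $l_0$ maximize $\sup_{I_l}\varrho$. For $l\ne l_0$, consider the gap between $I_l$ and the next interval in the direction of $I_{l_0}$. By unimodality, $\varrho\ge\sup_{I_l}\varrho$ on this gap, so its probability is at least $t\varrho(I_l)$. Different indices give different gaps, and (6) follows.

(β) Returning to $\mathbb R^d$, number the sets so that $N(E_1)\ge N(E_2)\ge\cdots$. Let $F_1$ and $F_2$ be the unions over the odd and the even indices, respectively. Then
$$N(F_1)\ge N(F_2)\ge\tfrac12\sum_{l\ge2}N(E_l).$$
Assume $N(F_2)>2/t$ and apply (F1) to the products of $1_{F_i}-2/t$ with the density of $N$. We obtain a parametrized segment with a log-concave probability density under which both $F_1$ and $F_2$ have probability greater than $2/t$. One of the two does not involve the index $l_0$, which contradicts (6). Hence $\sum_{l\ge2}N(E_l)\le4/t\le23/\sqrt T$. □

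From now on we fix $0<\varepsilon\le1/16$ and a solution $B=(b_1,\dots,b_k)$ of misfit at most $\varepsilon$, where $b_l=\alpha_lN_{a_l,\Sigma_l}$ and $\alpha_l>0$. Put

$$b=\max_lb_l,\qquad M=\tfrac12\log(1/\varepsilon),\qquad G_l=\{b_l>e^Mb_{l'}\text{ for all }l'\ne l\}.$$

The sets $G_l$ are open and disjoint. Let $G$ be their union and let $\nu$ be the measure with density $b1_G$.

The next lemma says that a component whose weight is justified by the mass it can attract belongs essentially to one of the sets $G_l$.

**Lemma 2** *There is an absolute constant $C_1\ge1$ with the following property. Let $\kappa\ge3$ and let $u$ be a component of weight $\pi_u>0$ such that $\nu(b\le\kappa u)\ge\pi_u$. Then there is an index $l$ such that*
$$\nu\big(\{b\le e\kappa u\}\setminus G_l\big)\le C_1\kappa\,\pi_u\exp\big(-M/(C_1\kappa^2)\big).$$

**Proof** The left side never exceeds $e\kappa\pi_u$. By enlarging $C_1$, we may therefore assume that $M/\kappa^2$ exceeds any prescribed absolute constant. Let $N$ be the normal distribution with density $u/\pi_u$ and let
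$$O_i=G\cap\{\kappa e^{-i-1}<b/u\le\kappa e^{-i}\},\qquad i=0,1,\dots$$
The assumption implies $\sum_i\kappa e^{-i}N(O_i)\ge1$. Since $\sum_ie^{-i/2}<3$, some $i$ satisfies $N(O_i)\ge e^{i/2}/(3\kappa)$. In particular, $i\le2\log(3\kappa)$.

We apply Lemma 1 with $T=M-1$ to the polynomials
$$P_l=\log(b_l/u)-\log\kappa+i+\tfrac12 .$$
We have $O_i\cap G_l\subseteq E_l$ and may assume $23/\sqrt T\le1/(6\kappa)$. Hence there is an index $l$ with $N(|P_l|<1)\ge1/(6\kappa)$, and (F2) gives $\|P_l\|\le36C_0^2\kappa^2$.

If $x\in G_{l'}$, $l'\ne l$, and $b(x)\le e\kappa u(x)$, then
$$P_l(x)<P_{l'}(x)-M\le i+\tfrac32-M\le-M/2 .$$
The measure to be estimated is thus at most $e\kappa\pi_uN(|P_l|\ge M/2)$, and (F3) completes the proof. □

We next replace $\mu$ with measures built from $B$. Let $0<\lambda\le1/3$ and $L=\log(1/\lambda)$. For a system with $q_U\ge\lambda b$, put $\psi_U=\log\big(q_U/(\lambda b)\big)\ge0$. Then

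$$\Phi(U)-\Phi(B)=\log w(U)+L-\int\psi_U\,\mathrm d\mu.\tag{7}$$

A system is *grouped* if its components are divided into $k$ groups in such a way that the maximum $q_l$ over the $l$th group satisfies $q_l\ge\lambda b_l$. In this case we define

$$\psi_l=\log\frac{q_l}{\lambda b_l}\ge0,\qquad K(U)=(1+\lambda)w(U)-1+L-\sum_l\int\psi_lb_l\,\mathrm dx .$$

We will repeatedly use the following consequence of $\log y\le y$:

$$r\log\frac q{\lambda a}=r\log\frac{\lambda q}a+2Lr\le\lambda q+2Lr,\qquad 0\le r\le a,\ q>0.\tag{8}$$

**Lemma 3** *(a) If $q_U\ge\lambda b$ then $\big|\int\psi_U\,\mathrm d\mu-\int\psi_U\,\mathrm d\nu\big|\le\lambda w(U)+8L\sqrt\varepsilon$.*

*(b) If $U$ is grouped then $\Phi(U)-\Phi(B)\le K(U)+2L\sqrt\varepsilon$.*

**Proof** Partition $\mathbb R^d$ into measurable sets $D_l$ such that $b=b_l$ on $D_l$. Both $(f1_{D_l})_l$ and $(b_l)_l$ are probability densities on $\{1,\dots,k\}\times\mathbb R^d$, and their Kullback–Leibler divergence is $\int f\log(f/b)\le\varepsilon$. By Pinsker's inequality, the functions $r_l=(b_l-f1_{D_l})^+$ satisfy

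$$\int(b-f)^+\le\sum_l\int r_l\le\sqrt\varepsilon.\tag{9}$$

Jensen's inequality gives $\varepsilon\ge-\log\int b\ge1-\int b$. Outside $G$ we have $b\le e^M(\sum_lb_l-b)$. Hence $1-\nu(\mathbb R^d)\le\varepsilon+e^M\varepsilon\le2\sqrt\varepsilon$.

(a) Inequality (8) with $r=(b-f)^+$ and $a=b$ shows
$$\int\psi_U\,\mathrm d\nu-\int\psi_U\,\mathrm d\mu\le\lambda w(U)+2L\sqrt\varepsilon .$$
For the converse, let $r=(f-b1_G)^+$. Then $r\le f$ and $\int r\le1-\nu(\mathbb R^d)+\int(b-f)^+\le3\sqrt\varepsilon$. Using (8) with $a=f$, we find
$$\int\psi_U\,\mathrm d\mu-\int\psi_U\,\mathrm d\nu\le\int r\psi_U\le\lambda w(U)+6L\sqrt\varepsilon+\int f\log^+(f/b).$$
The last integral is at most $\varepsilon+\int f\log^+(b/f)\le\varepsilon+\int(b-f)^+\le2\sqrt\varepsilon$. Since $L\ge1$, claim (a) follows.

(b) On $D_l$ we have $\psi_U\ge\psi_l$. By (8) and (9),
$$\sum_l\int\psi_lb_l\le\int\psi_U\,\mathrm d\mu+\sum_l\int r_l\psi_l\le\int\psi_U\,\mathrm d\mu+\lambda w(U)+2L\sqrt\varepsilon .$$
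Insert this in (7) and use $\log w\le w-1$. □

The advantage of $K$ is that it can be made a martingale. We shrink each normal class around a Brownian path. This is the normal case of Eldan's [4] stochastic localization, read as a motion of the fitted components.

**Lemma 4** *Let $U$ be a grouped system whose $l$th group contains $\lambda b_l$ for each $l$. There is a path of grouped systems from $U$ to $B$ on which $K\le\max\{K(U),0\}+\lambda$. The inverse scale matrix of a component in group $l$ stays on the segment between its initial value and $\Sigma_l^{-1}$.*

**Proof** Omit components of weight zero. For a component $u_j$ in group $l$, put $R_j(z)=(u_j/b_l)(a_l+\Sigma_l^{1/2}z)$. For $y\in\mathbb R^d$ and $0\le\sigma\le1$, define
$$u_j^{y,\sigma}(x)=b_l(x)\,R_j\big(y+\sigma\Sigma_l^{-1/2}(x-a_l)\big).$$
This is a component with inverse scale matrix $\sigma^2V_j^{-1}+(1-\sigma^2)\Sigma_l^{-1}$, and its parameters are continuous in $(y,\sigma)$. The components $\lambda b_l$ remain unchanged. Thus we obtain grouped systems $U^{y,\sigma}$ with $U^{0,1}=U$. If $Z$ is standard normal, then $K(U^{y,\sigma})=\mathrm EF(y+\sigma Z)$, where
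$$F=-1+\sum_l\alpha_l\Big\{(1+\lambda)\sum_{j\text{ in group }l}R_j-\log\max_{j\text{ in group }l}R_j\Big\}.$$
The variable $F(Z)$ is integrable, because $\alpha_l\mathrm ER_j(Z)=\pi_j$ and $\log R_j$ is a polynomial.

Let $(\beta_s)$ be a standard Brownian motion in $\mathbb R^d$. The process
$$\xi_s=K\big(U^{\beta_s,\sqrt{1-s}}\big)=\mathrm E\big[F(\beta_1)\mid\beta_r,\ r\le s\big],\qquad0\le s\le1,$$
is a continuous martingale with $\xi_0=K(U)$. By optional stopping, it cannot reach the level $K(U)+\lambda$ with probability one. We choose a trajectory that stays below this level.

At its end, all components of group $l$ are multiples of $b_l$. Let $r_lb_l$ be a largest one, so that $r_l\ge\lambda$. Now move each $r_l$ linearly to $1$ and all other weights linearly to $0$. The system remains grouped, and $K$ is bounded above by $(1+\lambda)w-1-\sum_l\alpha_l\log r_l$. This function is convex along the segment. It equals $\xi_1$ at the beginning and $\lambda$ at the end, where the system is $B$. □

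We can now prove the main result.

**Theorem 1** *Let $0<\varepsilon\le1/16$. Assume that*

*(i) $\mu$ has finite second moments, a density, and finite entropy;*

*(ii) $B$ is a solution with $\Phi(B)\le h(\mu)+\varepsilon$.*

*Then the following claims hold for every solution $A$, with an absolute constant $C$.*

*(a) There is a path from $A$ to $B$ on which $\Phi\le\Phi(A)+\delta(\varepsilon)$, see (4). It has no more components than $A$ and $B$ together, and its inverse scale matrices lie in the convex hull of theirs.*

*(b) There is a path from $A$ to $B$ on which $\Phi\le\Phi(A)+Cd\,\varepsilon^{1/(Cd)}$.*

**Proof** We treat both claims together. Let $\kappa\ge3$ and $0<\lambda\le1/\kappa$. In case (a) we take $\lambda=1/\kappa$, and in case (b) we take $\kappa=23\sqrt d$. The remaining constant is chosen in Step 5. Put
$$p=C_1\kappa\exp\big(-M/(C_1\kappa^2)\big),\qquad\rho=\lambda+L(\sqrt\varepsilon+p).$$
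We construct a path on which $\Phi\le\Phi(A)+O(\rho)$. All implied constants are absolute. Let $A=(u_1,\dots,u_g)$ with strictly positive weights $\pi_j$.

*Step 1: Insertion of $B$.* Add the components of $B$ and raise their weights from zero until $U_0=A\cup\lambda B$ is reached. The function $q_U$ only increases, so $\Phi\le\Phi(A)+\lambda$ on the way. For systems with $q_U\ge\lambda b$, define
$$J(U)=w(U)-1+L-\int\psi_U\,\mathrm d\nu .$$
All systems in Steps 2 and 3 contain $\lambda B$ and have total weight at most $3$. By (7) and Lemma 3(a), they satisfy

$$\Phi(U)\le\Phi(B)+J(U)+O(\rho).\tag{10}$$

Since $w(U_0)=1+\lambda$, the same two facts give

$$J(U_0)\le\Phi(A)-\Phi(B)+O(\rho).\tag{11}$$

*Step 2: Reduction of the weights.* For $\theta\in[0,1]^g$ let $U_\theta=(\theta_1u_1,\dots,\theta_gu_g)\cup\lambda B$. Abbreviate $q_\theta=q_{U_\theta}$ and $\psi_\theta=\psi_{U_\theta}$, and put
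$$\Psi(\theta)=w(U_\theta)-1+L-\int\max\{\psi_\theta,\,L-\log\kappa\}\,\mathrm d\nu .$$
This function is continuous and $\Psi(1,\dots,1)\le J(U_0)$. Let $\theta_j^*$ be the largest $t\in[0,1]$ such that
$$\nu(b\le\kappa tu_j)\ge t\pi_j .$$
It exists because $t=0$ qualifies and the left side increases with $t$.

As a function of $\theta_j>0$, the integrand in $\Psi$ is locally Lipschitz. Its derivative is at most $1/\theta_j$, and it vanishes where $b>\kappa\theta_ju_j$. Hence, for almost all $\theta_j\in\,]\theta_j^*,1]$,
$$\frac{\partial\Psi}{\partial\theta_j}\ge\pi_j-\frac{\nu(b\le\kappa\theta_ju_j)}{\theta_j}>0,$$
whatever the other coordinates are. We lower the coordinates one after the other from $1$ to $\theta_j^*$. Throughout this process $\Psi\le J(U_0)$. At its end, each nonzero component $\theta_j^*u_j$ satisfies the assumption of Lemma 2.

In case (a) we have $L=\log\kappa$, so $\Psi(\theta)=J(U_\theta)$. Then (10) and (11) give the desired bound along this part of the path. In this case we put $G'=\emptyset$, $\chi=\psi_\theta$ and $J'=J$, and skip the next step.

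*Step 3: Small components, case (b).* We accompany Step 2 with small components that keep $J$ from rising much above $\Psi$. Let $\eta=\lambda/L$. By Vitali's covering theorem, there are finitely many disjoint closed balls $R$ with the following properties:

- Each lies in one of the sets $G_l$ and has $\nu(R)\le\eta$.
- On each, the functions $\log b$ and $\log(u_j/b)$ oscillate by at most $\eta$.
- The uncovered part $G'$ of $G$ has $\nu(G')\le\eta$.

For a ball $R$ with center $x$ and radius $r$, let $u_R=\nu(R)N_{x,(r^2/d)I_d}$. By Stirling's formula, we have on $R$

$$u_R\ge\frac{\nu(R)}{\operatorname{vol}R}\cdot\frac{(d/(2e))^{d/2}}{\Gamma(d/2+1)}\ge\frac be\cdot\frac1{3\sqrt d}\ge\frac{eb}\kappa.\tag{12}$$

Call $R$ *active* if $q_\theta\le b/\kappa$ on all of $R$. Since $q_\theta$ decreases, an active ball remains active. At the first moment at which a ball is active, we interrupt Step 2 and insert $u_R$, raising its weight from zero. If there are several such balls, we treat them successively.

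Let $U$ be the current system. Put $\chi=L-\log\kappa+1$ on the balls whose insertion is complete and $\chi=\psi_\theta$ elsewhere. By (12), $\chi\le\psi_U$, so that
$$J(U)\le J':=w(U)-1+L-\int\chi\,\mathrm d\nu .$$
An insertion increases $w$ by $\nu(R)$. When complete, it increases $\int\chi\,\mathrm d\nu$ by at least $\nu(R)$, because $\psi_\theta\le L-\log\kappa$ on an active ball. So $J'$ rises by at most $\eta$ during an insertion and is afterwards no larger than before.

When all active balls have been treated, $J'\le\Psi(\theta)+\eta+L\eta$. Indeed, an active ball contributes equally to $J'$ and to $\Psi$ if its weight is taken into account. On an inactive ball, $q_\theta\ge e^{-\eta}b/\kappa$, so the integrands differ by at most $\eta$. On $G'$ they differ by at most $L$. By continuity, this estimate also holds at the beginning of each later interruption. Initially, $J'=J(U_0)$. Therefore

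$$J'\le J(U_0)+3\lambda\tag{13}$$

throughout, and (10) and (11) again give $\Phi\le\Phi(A)+O(\rho)$.

*Step 4: Grouping.* Let $U$ be the system reached. In both cases it satisfies (13). Put $\lambda b_l$ and the components $u_R$ with $R\subseteq G_l$ in group $l$. Put each nonzero component $\theta_j^*u_j$ in the group $l(j)$ provided by Lemma 2. The set
$$Y=\bigcup_{j:\,\theta_j^*>0}\big(G\cap\{b\le e\kappa\theta_j^*u_j\}\big)\setminus G_{l(j)}$$
satisfies $\nu(Y)\le p$.

We claim that $\psi_l\ge\chi$ on $G_l\setminus(Y\cup G')$. On active balls this is (12). At all other points of this set, $q_{\theta^*}\ge b/(e\kappa)$. The components $\theta_j^*u_j$ of other groups are strictly below this level there, and $\lambda b_{l'}<\lambda b_l$ for $l'\neq l$. So the maximum $q_{\theta^*}$ is attained in group $l$, which proves the claim.

Using $\psi_l\ge0$, $\chi\le\psi_U$ and (8), we obtain
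$$\sum_l\int\psi_lb_l\ge\int\chi\,\mathrm d\nu-\int_{Y\cup G'}\psi_U\,\mathrm d\nu\ge\int\chi\,\mathrm d\nu-3\lambda-2L\,\nu(Y\cup G').$$
Together with (11) and (13), this shows
$$K(U)\le J'+O(\rho)\le\Phi(A)-\Phi(B)+O(\rho).$$
We continue with the path of Lemma 4. It ends at $B$, and by Lemma 3(b) it satisfies
$$\Phi\le\max\{\Phi(A),\Phi(B)\}+O(\rho)\le\Phi(A)+O(\rho),$$
since $\Phi(B)\le h(\mu)+\varepsilon\le\Phi(A)+\varepsilon$.

*Step 5: Choice of the constants.* In case (a), let $\kappa^2=M/(2C_1\log M)$. If $M$ exceeds a suitable absolute constant, then $\kappa\ge3$, $p=C_1\kappa M^{-2}$, and
$$\rho=O(1/\kappa)=O\big(\sqrt{(\log M)/M}\,\big).$$
This is the bound (4). For the remaining values of $M$ we use the mixing path. By (5), it rises by at most $\varepsilon+\log2$, which is at most $\delta(\varepsilon)$ if $C$ is large. Both paths have the additional properties stated in (a).

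In case (b), put $y=M/(C_1\kappa^2)$ and $\lambda=e^{-y}/\kappa$. Since $\sqrt\varepsilon=e^{-M}\le e^{-y}$,
$$\rho\le e^{-y}+(y+\log\kappa)(1+C_1\kappa)e^{-y}=O(de^{-y/2}).$$
This is claim (b), because $e^{-y/2}=\varepsilon^{1/(4C_1\kappa^2)}$ and $\kappa^2=529d$. □

Joining two solutions by way of $B$, we obtain a statement about all barriers.

**Corollary 1** *Let $\mu$ satisfy (i). Let $\mathcal V$ be a set of scale matrices whose inverses form a convex set, and assume that some solution with scale matrices in $\mathcal V$ has misfit at most $\varepsilon\le1/16$. Then any two solutions $A,A'$ with scale matrices in $\mathcal V$ are joined by a path of such solutions on which*
$$\Phi\le\max\{\Phi(A),\Phi(A')\}+\delta(\varepsilon).$$
*If $\mathcal V$ contains all positive definite matrices, then $\delta(\varepsilon)$ may be replaced with $Cd\,\varepsilon^{1/(Cd)}$.*

**Remarks 1** (a) Admissible sets $\mathcal V$ include the diagonal matrices, the spherical matrices, and the sets $\{V\succeq V_0\}$. The HDBT constraints are not of this kind, since they relate the components to each other. They may forbid Step 1.

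(b) Let $\mu$ be a normal mixture with $k$ components, parameter $B$, and Bayes error $\omega=\int(f-b)$. Since $f\le kb$, the misfit of $B$ is
$$\int f\log(f/b)\le\int(f/b)(f-b)\le k\omega .$$
It is also at most the mean entropy of the posterior probabilities. It does not matter whether the components are separated by location or by scale.

(c) The corollary does not require $B$ to be optimal, nor an optimum to exist. One solution of small misfit bounds the barriers between all others.

The following example shows that the slow rate in (4) cannot be avoided when the scales are bounded below.

**Example 1** Let $\mu=\frac12N_{-\theta,1}+\frac12N_{\theta,1}$ with large $\theta$, and let $B$ be its parameter. By Remark 1(b), the misfit of $B$ is at most $\varepsilon=e^{-\theta^2/2}$. Let $A$ consist of the single component $N_{0,1+\theta^2}$. Consider a path from $A$ to $B$ with any number of components, all of variance at least $1$. Let $u_1$ be the component that starts at $A$. With $a=e^{-9}/4$, the path must leave the region
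$$\pi_1\ge1-a/\theta,\qquad|m_1|\le\theta,\qquad\theta^2/2\le V_1\le2\theta^2 .$$
In this region, $u_1\ge e^{-9}/(4\sqrt\pi\,\theta)$ on $[-2\theta,2\theta]$, whereas all other components are at most $a/(\sqrt{2\pi}\,\theta)$. So $u_1$ is the maximal component on this interval. Outside it, $\log(q_U/u_1)\le-\log u_1=O(\log\theta+x^2/\theta^2)$, and the $\mu$-integral of this bound over $|x|>2\theta$ is $o(1/\theta)$. Hence, uniformly in the region,
$$\Phi(U)\ge\Phi(A)-\log\pi_1+\mathrm{KL}\big(N_{0,1+\theta^2}\,\|\,N_{m_1,V_1}\big)-o(1/\theta).$$
At the point of exit, either $-\log\pi_1\ge a/\theta$, or the divergence exceeds a positive absolute constant. The path therefore rises by at least
$$\frac a{2\theta}=\frac a{\sqrt{8\log(1/\varepsilon)}} .$$
Thus the bound in Theorem 1(a) is optimal up to a factor of order $\sqrt{\log\log(1/\varepsilon)}$.

## 3 Samples and scale constraints

We write $\Phi(A;\mu)$ when the parent varies, and $W$ for the quadratic Wasserstein distance. The next lemma adapts an argument of Pollard [15]. It holds uniformly in the number of components.

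**Lemma 5** *Let $v>0$ and $c_v=\frac d2\log(2\pi v)$. If $\mu$ and $\mu'$ have finite second moments and all scale matrices of the solution $A$ are $\succeq vI_d$, then*
$$\Big|\sqrt{\Phi(A;\mu)-c_v}-\sqrt{\Phi(A;\mu')-c_v}\Big|\le W(\mu,\mu')/\sqrt{2v}.$$

**Proof** The function $-\log u_j-c_v$ is the sum of a nonnegative constant and $\frac12\|V_j^{-1/2}(x-m_j)\|^2$. Its square root is therefore Lipschitz with constant $1/\sqrt{2v}$, and so is the minimum of these square roots over $j$. Apply Minkowski's inequality to an optimal coupling of $\mu$ and $\mu'$. □

Let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$ and covariance matrix $\Sigma$, and let $S_n$ be the scatter matrix of the first $n$ observations. Fix $v>0$. For a partition $\boldsymbol\ell$ of the sample into any number of clusters, put

$$\Phi_n(\boldsymbol\ell)=\min_A\Big\{-\tfrac1n\sum_{i=1}^n\log u_{\ell_i}(X_i)\Big\},\tag{14}$$

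where $A$ runs through the solutions with $V_j\succeq vS_n$ for all $j$. This constraint is affine equivariant. If $S_n=I_d$, the minimum is attained at the cluster proportions, the cluster means, and the scatter matrices with all eigenvalues below $v$ raised to $v$. Whenever the scatter matrices satisfy the constraint, $n\Phi_n(\boldsymbol\ell)$ is the criterion (1) up to an additive constant.

A *relocation* moves one observation to another cluster or to a new cluster of its own.

**Theorem 2** *Let $v>0$ and $0<\varepsilon\le1/16$. Assume that*

*(i) $\mu$ has finite second moments, a density, and finite entropy;*

*(ii) some solution $B$ with scale matrices $\succeq v\Sigma$ has misfit at most $\varepsilon$.*

*Then, almost surely, the following claims hold for all sufficiently large $n$.*

*(a) Any two partitions $\boldsymbol\ell,\boldsymbol\ell'$ of the sample are joined by a chain of relocations along which*
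$$\Phi_n\le\max\{\Phi_n(\boldsymbol\ell),\Phi_n(\boldsymbol\ell')\}+2\delta(\varepsilon).$$

*(b) If no chain of relocations with $\Phi_n\le\Phi_n(\boldsymbol\ell)+2\delta(\varepsilon)$ leads from $\boldsymbol\ell$ to a better partition, then $\boldsymbol\ell$ minimizes (14) among all partitions into any number of clusters.*

**Proof** Claim (b) follows from (a). Write $\delta=\delta(\varepsilon)$. We transform the population by $\Sigma^{-1/2}$ and the sample by $S_n^{-1/2}$. This shifts each criterion by a constant, preserves the misfit, and turns both constraints into $V_j\succeq vI_d$. The transformed empirical distributions converge to the transformed parent weakly and with their second moments, hence with respect to $W$, almost surely. We fix such a sample sequence.

(α) For large $n$, every constrained solution $A$ is joined to $B$ by a constrained path on which $\Phi_n\le\Phi_n(A)+2\delta$.

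If $\Phi_n(A)\ge\Phi_n(B)+\log(1/\delta)$, the mixing path will do, by (5). Otherwise $\Phi_n(A)$ is bounded above by a constant independent of $A$ and $n$. By Lemma 5, the same is true of $\Phi(A)$, and hence of $\Phi$ along the path of Theorem 1(a). This path obeys the constraint. A second application of Lemma 5 shows that $|\Phi_n-\Phi|\le\delta/2$ along it as soon as $n$ exceeds a bound independent of $A$. This proves (α).

(β) Let $A$ attain the minimum in (14), so that $\Phi_n(A)\le\Phi_n(\boldsymbol\ell)$. Let $(A_s)$ be the path from (α), with normalized weights. Let $\mathcal L_s$ be the set of labelings that assign each observation to a component of $A_s$ maximal at that observation. All of them have a criterion of at most $\Phi_n(A_s)$. Since $\mathcal L_s$ is a Cartesian product, any two of its members are joined by relocations within it.

By continuity, $\mathcal L_{s'}\subseteq\mathcal L_s$ for $s'$ near $s$. Since $[0,1]$ is connected, all members of $\bigcup_s\mathcal L_s$ are joined by relocations within this union. Finally, we pass from $\boldsymbol\ell$ to $\mathcal L_0$ by moving the observations one at a time to a maximal component of $A$. These moves do not increase the expression in braces in (14), so the criterion stays at or below $\Phi_n(\boldsymbol\ell)$.

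Thus $\boldsymbol\ell$ is joined to all members of $\mathcal L_1$ at a level of at most $\Phi_n(\boldsymbol\ell)+2\delta$. The partitions in $\mathcal L_1$ depend only on $B$ and the sample. Applying the same argument to $\boldsymbol\ell'$ proves (a). □

The paths constructed so far introduce narrow components while wide ones are still present. Under HDBT constraints, all scales have to shrink together. The following lemma gives the cost of the intermediate stage. Its constant is familiar from high resolution quantization, see Gish and Pierce [7]. Let $\gamma=N_{0,1}$ and
$$\gamma_0=\tfrac12\log(\pi e/6)=0.176\dots$$

**Lemma 6** *For each $\eta>0$ there is $v_0>0$ such that every univariate solution $A$ with all variances at most $v_0$ satisfies $\Phi(A;\gamma)\ge h(\gamma)+\gamma_0-\eta$.*

**Proof** Let $\kappa=e^{1+\gamma_0}=\sqrt{\pi e^3/6}$. For any component $u_j$ and any constant $a>0$,

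$$\int a\log^+(\kappa u_j/a)\,\mathrm dx\le\pi_j.\tag{15}$$

Indeed, let $y=\log(\kappa u_j(m_j)/a)$. The integral vanishes if $y\le0$. Otherwise it equals $\kappa\pi_j\frac4{3\sqrt\pi}y^{3/2}e^{-y}$, whose maximum $\pi_j$ is attained at $y=3/2$.

Let $f$ be the density of $\gamma$. Choose a compact interval $I$ such that $p=1-\gamma(I)$ satisfies $p\log(\kappa/p)\le\eta/2$. By Jensen's inequality,
$$\int_{\mathbb R\setminus I}f\log(\kappa q_A/f)\le\eta/2 .$$
Choose $r>0$ such that $f$ varies by a factor of at most $1+\eta/2$ on subintervals of $I$ of length at most $2r$. If $v_0$ is small, then $\kappa u_j(x)\le\min_If$ whenever $|x-m_j|\ge r$. Applying (15) with the minimum of $f$ on $I\cap[m_j-r,m_j+r]$, if this set is nonempty, we find
$$\int_If\log^+(\kappa u_j/f)\le(1+\eta/2)\pi_j .$$
Since $\log(\kappa q_A/f)\le\sum_j\log^+(\kappa u_j/f)$, it follows that
$$\log\kappa+h(\gamma)-\Phi(A;\gamma)=\int f\log(\kappa q_A/f)\le1+\eta .$$
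This is the claim. □

**Theorem 3** *Let $0<c\le1$ and $\eta,D>0$. Let $A$ consist of the single component $N_{0,1}$. There is a finite, homoscedastic normal mixture $\mu$ on the line, with parameter $B$, such that*

*(a) $B$ has misfit at most $\eta$ and $\Phi(B)\le\Phi(A)-D$;*

*(b) every path that obeys the HDBT constraints (2), with any number of components, and leads from $A$ to a solution with $\Phi\le\Phi(A)-\eta$, contains a solution with*
$$\Phi\ge\Phi(A)+\gamma_0-\eta;$$

*(c) almost surely, claim (b) also holds for $\Phi_n$ for all sufficiently large $n$.*

**Proof** Choose $0<\sigma<1$ such that Lemma 6 holds with $\eta/3$ and $v_0=2\sigma^2/c$. Put $v=c\sigma^2$ and $h=h(\gamma)=\Phi(A;\gamma)$. By Lemma 5, there is $r>0$ such that $W(\mu',\gamma)<r$ implies

$$|\Phi(A;\mu')-h|\le\eta/3,\qquad\Phi(U;\mu')\ge\min\{\Phi(U;\gamma),h+1\}-\eta/3\tag{16}$$

for all solutions $U$ with variances at least $v$.

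Take a finitely supported distribution within distance $r/2$ of $\gamma$, and let $\mu$ be its convolution with $N_{0,t^2}$, $t<r/2$. Then $W(\mu,\gamma)<r$. As $t\to0$, the Bayes error of $\mu$ tends to zero, and so does the misfit of $B$, by Remark 1(b). Moreover,
$$\Phi(B)\le\mathrm H(\alpha_1,\dots,\alpha_k)+\tfrac12\log(2\pi et^2)\to-\infty .$$
This gives (a) for small $t$.

The empirical distributions of samples from $\mu$ are eventually within distance $r$ of $\gamma$, almost surely. It is therefore sufficient to prove (b) for an arbitrary $\mu'$ with $W(\mu',\gamma)<r$.

Consider a path as in (b). Let $O_1$ be the set of times at which some component of positive weight has variance greater than $\sigma^2$. Let $O_2$ be the set of times at which some such component has variance less than $2\sigma^2$. These sets are open and cover $[0,1]$, and $0\in O_1$.

At times in $O_1$, all variances are at least $v$, by (2). So (16) gives $\Phi\ge h-\eta/3>\Phi(A)-\eta$ there. Hence $1\notin O_1$, and by connectedness there is a time in $O_1\cap O_2$. At this time all variances lie between $v$ and $v_0$. Lemma 6 and (16) show that
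$$\Phi\ge h+\gamma_0-2\eta/3\ge\Phi(A)+\gamma_0-\eta .\qquad\square$$

The true parameter in Theorem 3 is homoscedastic, so it satisfies the HDBT constraints for every $c$. The barrier is caused solely by the constraints on the intermediate solutions. Without them, Theorem 1(b) bounds it by $C\eta^{1/C}$ for $\eta\le1/16$. No fixed choice of $c$ removes the effect for all mixtures. This suggests using the HDBT constraints to assess a final solution, and a lower bound on the scales during the search.

The results have limits. They concern the normal model and are informative only for small misfit. The number of clusters must be allowed to grow along the way, and the constants are far from numerically useful. We do not know the best exponent in Theorem 1(b). Finally, we prove that low paths exist, but give no bound on the time that a search needs to find one.
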